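# Algorithms from the Jacobian: Smoothed Analysis of Orbit Recovery over Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In orbit recovery one sees noisy copies of a signal $x\in\mathbb R^n$, each moved by a random element of a compact group $G$, and must estimate the orbit of $x$. Bandeira et al. showed that a rank computation, the Jacobian test, decides whether the invariants of degree at most $d$ determine a generic orbit up to a finite list. Their bounds are asymptotic in the noise and come with no efficient algorithm. Liu and Moitra asked whether invariant theory can give guarantees that are polynomial in $n$, and they obtained a quasi-polynomial algorithm for smoothed signals over $SO(3)$.

We show that the Jacobian test alone yields a smoothed algorithm. If it passes in degree $d$, then a $\delta$-smoothed signal can be recovered to accuracy $\varepsilon$ at noise level $\sigma$ with $(n\sigma/\delta)^{\mathrm{poly}(d,H)}/\varepsilon^2$ samples and time. Here $H$ is the entropy of the group, which is $O(\log|G|)$ for a finite group and $O(\log N)$ for a fixed Lie group at band limit $N$. The theorem covers all finite groups, all abelian groups, and all other compact groups under a mild rank condition.

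We also show that the exponent must grow almost linearly with $H$. There are actions of $SO(2)$ whose cubic invariants determine generic orbits uniquely, but which require $2^{\Omega(n)}$ samples, or $N^{\Omega(\log N/\log\log N)}$ samples at band limit $N$. Thus identifiability in constant degree implies a quasi-polynomial guarantee for band-limited problems, and does not imply a polynomial one.

## 1 Introduction

An instance of *orbit recovery* consists of

1. a known compact group $G$ of orthogonal $n\times n$ matrices, and
2. an unknown signal $x\in\mathbb R^n$.

Each sample is $gx+\sigma\xi$, where $g$ is Haar distributed and $\xi$ is a standard Gaussian vector. The task is to output a point near the orbit $Gx$. Cyclic shifts give multireference alignment. Rotations of functions on the sphere give the usual model of cryo-electron tomography.

Efficient algorithms with finite-sample guarantees have been found one group at a time. Perry et al. [PWB+19] treated cyclic shifts by tensor decomposition. Liu and Moitra [LM21] treated $SO(3)$ by frequency marching, through a detailed study of Clebsch–Gordan coefficients. In this paper we ask what can be proved without knowing the representation theory of the group.

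### 1.1 From Identifiability to Algorithms

The moments of $gx$ carry the same information as the invariant polynomials of $x$. Following [LM21], the method of moments then raises three questions.

1. **Which degree of invariants determines the orbit?**
2. **Is the orbit determined stably?**
3. **Can it be found efficiently?**

Bandeira et al. [BBK+23] gave a general answer to the first question, if a finite list of candidates is allowed. Degree $d$ suffices for generic signals exactly when the gradients of the invariants of degree at most $d$ span the normal space of an orbit. We call this the *Jacobian test*. The resulting sample bound is $O(\sigma^{2d})$, with a constant that depends on the group and the signal in an unspecified way.

Liu and Moitra proposed smoothed analysis as the setting for the other two questions, and asked for bounds that are polynomial in $n$. The difficulty is that the Jacobian test only says that some minor is nonzero. It gives no lower bound on that minor and says nothing about distant solutions. We show that it nevertheless controls both stability and computation.

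### 1.2 Our Techniques

We work with *covariants*, which are polynomial maps $\varphi$ satisfying $\varphi(gy)=g\varphi(y)$. Gradients of invariants are examples. A covariant multiplies the eigenvalues of each $g\in G$: if $g$ turns a subspace by angles at most $\alpha$, then it turns the image under a degree-$d$ covariant by angles at most $d\alpha$. This holds however small the coefficients of the covariant are, so it converts rank conditions into metric estimates.

We obtain two such estimates. First, every element of $G$ within $1/(2d)$ of the identity has its logarithm in the Lie algebra. Second, there is one signal $x_0$, the maximizer of a product of determinants, whose orbit is a well-separated copy of $G$.

Next we pass from $x_0$ to a smoothed signal $x$. A polynomial bump function on the orbit of $x_0$ gives a matrix of covariants that is nearly the identity at $x_0$. As in [LM21], anticoncentration of a determinant shows that most singular values of this matrix are large at $x$. We have no independent randomness left for the remaining ones. Instead we use the large ones to build a bump function on the orbit of $x$ itself, and this controls all of them.

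The algorithm whitens the covariants. This turns the moments of $gx$ into the moments of $gU$ for an unknown *orthogonal* matrix $U$, so the conditioning of the signal disappears from the problem. A random reweighting finds a point near the coset $GU$. A mean-shift iteration then converges to the coset, because of the first metric estimate.

For the lower bound, we construct frequencies along which a phase error doubles at every step of frequency marching, while the frequencies themselves stay bounded. Random bits in the construction prevent other low-degree invariants from providing a shortcut.

### 1.3 Our Results

The *entropy* $H$ of a group is defined in Section 2, as is a rank condition that we call being *spread*. Every finite group and every abelian group is spread.

**Theorem 1.1 (informal).** *Suppose $G$ is spread, has entropy $H$, and passes the Jacobian test in degree $d$. Then the orbit of a $\delta$-smoothed signal can be recovered to accuracy $\varepsilon$ with $(n\sigma/\delta)^{\mathrm{poly}(d,H)}/\varepsilon^2$ samples and time.*

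The formal statement is Theorem 2.4. The hypothesis only promises a finite list of orbits, but the algorithm finds the correct one. The bound is quasi-polynomial whenever $d$ and $H$ are polylogarithmic. For groups that permute coordinates, no hypothesis is needed.

**Corollary 1.2.** *For every permutation group $G\le S_n$, smoothed orbit recovery can be solved with $(n\sigma/\delta)^{\mathrm{polylog}|G|}/\varepsilon^2$ samples and time.*

Our second theorem shows that the exponent has to depend polynomially on $H$.

**Theorem 1.3 (informal).** *There are actions of $SO(2)$ on $\mathbb C^n$ whose invariants of degree at most three determine generic orbits uniquely, but for which recovering a smoothed signal to accuracy $\mathrm{poly}(\delta/n)$ takes $2^{\Omega(n)}$ samples at $\sigma=1$. There are also such actions, with dimension and band limit at most $N$, that take $N^{\Omega(\log N/\log\log N)}$ samples at $\sigma=N$.*

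The formal statement is Theorem 2.5. It holds around every starting point, and in particular for purely random signals. For general group actions, this answers the question of Liu and Moitra in the negative.

### 1.4 Relations to Earlier Work

Constructive recovery from exact moments is known for regular representations of finite groups [EK25], spherical functions on enough shells [BEKK25], dihedral alignment [WW26], and a shell model of cryo-EM [BBE+26]. These results concern generic signals in particular representations. Blum-Smith and Derksen [BD25] bound the degree of generic separation for finite groups by a spanning degree. General tools for smoothed singular values are developed in [BEG+24]. We know of no earlier theorem that derives a smoothed guarantee for general groups from the Jacobian test.

For real functions on the sphere with band limit $N\ge10$, the test passes in degree three [FLS+24]. So Theorem 1.1 applies to $SO(3)$, although in that case its exponent is larger than the one in [LM21].

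Several ingredients are borrowed. Passing from a determinant to most singular values is from [LM21]. Lemma 3.4 is a metric version of Sims's bases for permutation groups [Sim70]. The reduction to an unknown orthogonal matrix is in the spirit of Kakarala's work on the bispectrum [Kak09]. Random reweighting is from Barak, Kelner and Steurer [BKS15], and mean shift is from [FH75]. The lower bound uses moment matching as in [BNR20], and the standard description of abelian invariants by a lattice of relations, as in [BGHR24].

### 1.5 Paper Organization

Section 2 states the results formally. Section 3 develops the consequences of the Jacobian test and of bounded entropy. Section 4 gives the algorithm and reduces its analysis to two lemmas, which are proved in Sections 5 and 6. Section 7 proves the lower bound. Section 8 proves Corollary 1.2 and lists what remains open.

## 2 Preliminaries

### 2.1 Compact Groups

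Throughout, $n\ge2$ and $G$ is a nontrivial closed subgroup of $O(n)$, with Lie algebra $\mathfrak g$ and Haar probability measure $dg$. An abstract group is replaced by its image, and a complex representation is viewed as a real one. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Definition 2.1.** Let $H\ge2$. The group has *entropy at most $H$* if $\Pr[\|g-I\|\le r]\ge r^H$ for all $0<r\le1/2$.

By a packing argument, $G$ then has an $r$-net of size at most $(2/r)^H$ for each $r\le1$.

A finite group has entropy at most $\max(2,\log_2|G|)$. For a fixed compact matrix group, say that a representation $\rho$ has *band limit* $N$ if its irreducible components occur in tensor powers of order at most $N$. Then $\|\rho(g)-I\|\le N\|g-I\|$, so the entropy is $O(\log N)$.

**Definition 2.2.** The group is *spread* if every nonzero $X\in\mathfrak g$ that is orthogonal to the Lie algebra of the center of $G$ has rank greater than $2\dim G$.

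This is vacuous for finite groups and for abelian groups. It holds for any compact group acting simultaneously on more than $\dim G$ copies of a representation. It also holds for $SO(3)$ acting on spherical harmonics of degree at most $N$, once $N\ge3$.

**Definition 2.3.** The group *passes the Jacobian test in degree $d$* if, at some point $z$, the gradients of the invariant polynomials of degree at most $d$ span $(\mathfrak gz)^\perp$.

### 2.2 Problem Formulation

An adversary chooses $\bar x$ with $\|\bar x\|\le1$. The *$\delta$-smoothed* signal is $x\sim N(\bar x,\delta^2I)$, where $0<\delta\le1/(10\sqrt n)$. Thus $\|x\|\le2$ with probability at least $0.99$. We receive independent samples $gx+\sigma\xi$, where $\sigma\ge1$ is known.

We count arithmetic operations on real numbers, and $G$ is given by a sampler for its Haar measure. This lets us integrate polynomials over $G$. Indeed, a proper closed subgroup has measure at most $1/2$. So, with high probability, the tensors of order $j$ fixed by $n^{O(j)}$ samples are exactly the invariant tensors, and $\int g^{\otimes j}dg$ is the projection onto them. We allot failure probability $0.01$ to this preprocessing.

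**Theorem 2.4.** *Let $G$ be spread, have entropy at most $H$, and pass the Jacobian test in degree $d\ge1$. Let $x$ be $\delta$-smoothed and $0<\varepsilon<1$. Algorithm 1 uses*
$$(n\sigma/\delta)^{(dH)^{O(1)}}\,\varepsilon^{-2}$$
*samples and operations, and with probability at least $0.9$ outputs $\hat x$ with $\min_{g\in G}\|\hat x-gx\|\le\varepsilon$. The implied constant is absolute.*

**Theorem 2.5.** *There is an absolute constant $c>0$ with the following property. For all integers $B\ge48$ and $n\ge8B$, there are integers $0\le\nu_1,\dots,\nu_n<2^{B+1}$ such that the action $z_j\mapsto e^{i\nu_j\phi}z_j$ of $SO(2)$ on $\mathbb C^n=\mathbb R^{2n}$ satisfies:*

1. *Its entropy is at most $B+4$. The invariants of degree at most three determine the orbit of every signal with no zero coordinate.*
2. *For all $\|\bar x\|\le1$, $0<\delta\le1/(10\sqrt{2n})$ and $\sigma\ge1$, any estimator that recovers the $\delta$-smoothed orbit to accuracy $\delta^2/(400n^2)$ with probability $0.9$ needs at least*
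$$c\min\left\{2^{n/6},\ (2\sigma)^{cB/\log(n/B)}\right\}$$
*samples.*

Theorem 1.3 follows by taking $n=8B$, or by taking $n=B^3$ and $\sigma=N=2^{B+1}$. The second choice shows that the exponent in Theorem 2.4 must be $\Omega(H/\log H)$, even when $d=3$.

### 2.3 Conventions and a Concentration Bound

Call a number *moderate* if it is at most $(n/\delta)^{(dH)^{O(1)}}$. The letter $\kappa$ denotes a moderate number that may change from line to line and does not depend on the accuracy. Set
$$k=\lceil dH\rceil^{C_0},\qquad D=2k^2,\qquad K=50k,\qquad \zeta=\frac{C_1H\log k}{k}.$$
Here $C_1$ is a large absolute constant, and the integer $C_0$ is an absolute constant chosen last. Taking $C_0$ large makes both $\zeta$ and $k\zeta^{3/2}$ smaller than any prescribed power of $1/(dH)$.

**Lemma 2.6.** *Let $F,\omega:G\to[0,\infty)$ be continuous. Suppose $\omega(g)\ge1/5$ when $\|g-I\|\le k^{-1/2}$, and $\omega\le2e^{-kF/4}$ everywhere. Then $\int\omega\ge k^{-H/2}/5$, and $\mathbb E F^2\le\zeta^2$ under the probability measure proportional to $\omega$.*

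*The hypotheses hold for $\omega=(1-F/4)^k$ whenever $F(g)\le\|g-I\|^2$.*

*Proof.* The bound on $\int\omega$ follows from Definition 2.1. It gives
$$\Pr\left[kF/4>(H/2)\log k+s\right]\le10e^{-s},$$
and integrating this tail bounds $\mathbb EF^2$. For the last claim, use $1-kF/4\le(1-F/4)^k\le e^{-kF/4}$. ∎

## 3 Invariants and Covariants

### 3.1 Estimating Moments

**Lemma 3.1.** *Suppose $\|x\|\le2$. With $(nj\sigma)^{O(j)}/\eta^2$ samples and operations, we can estimate all moments $\int(gx)^\alpha dg$ with $|\alpha|\le j$ to within $\eta$, with probability $0.99$.*

*Proof.* For a sample $y$, the Hermite product $\prod_i\sigma^{\alpha_i}\mathrm{He}_{\alpha_i}(y_i/\sigma)$ has conditional mean $(gx)^\alpha$ and second moment at most $j!(3\sigma)^{2j}$. Average over the samples, then apply Chebyshev's inequality and a union bound. ∎

An invariant polynomial equals its average over the orbit, so these moments also give estimates of the invariants.

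### 3.2 Consequences of the Jacobian Test

From here through Section 6 we assume the hypotheses of Theorem 2.4, and $z$ denotes the point in Definition 2.3. A *covariant* is a polynomial map $\varphi:\mathbb R^n\to\mathbb R^n$ with $\varphi(gy)=g\varphi(y)$ for all $g\in G$. Its homogeneous parts are covariants, and so are its projections onto invariant subspaces.

**Lemma 3.2.** *The values at $z$ of the covariants of degree at most $2d$ span $\mathbb R^n$.*

*Proof.* Gradients of invariants are covariants, and those of degree at most $d-1$ span $\mathcal N=(\mathfrak gz)^\perp$ at $z$. For two such gradients $\varphi,\psi$, let $m(y)$ be the orthogonal projection of $\varphi(y)\psi(y)^T$ onto $\mathfrak g$. Then $m(gy)=gm(y)g^{-1}$, so $y\mapsto m(y)y$ is a covariant of degree at most $2d$. The map $y\mapsto Xy$ is also a covariant when $X$ lies in the Lie algebra $\mathfrak z$ of the center.

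It remains to show that $\mathfrak z$ and the matrices $m(z)$ span $\mathfrak g$. If $X\in\mathfrak g$ is orthogonal to all of them, then $X\mathcal N\subseteq\mathcal N^\perp$. Hence $\operatorname{rank}X\le2\dim\mathcal N^\perp\le2\dim G$. Since $G$ is spread, $X=0$. ∎

We now record how covariants act on eigenvalues. Write the eigenvalues of $g\in G$ as $e^{i\theta}$ with $\theta\in(-\pi,\pi]$. Let $V_{\le\alpha}(g)$ be the real subspace belonging to the eigenvalues with $|\theta|\le\alpha$.

Let $\varphi$ be a homogeneous covariant of degree $j$, and let $\tilde\varphi$ be its complexified symmetric multilinear form. If $gu_a=e^{i\theta_a}u_a$ for each $a$, then
$$g\,\tilde\varphi(u_1,\dots,u_j)=e^{i(\theta_1+\dots+\theta_j)}\,\tilde\varphi(u_1,\dots,u_j).\tag{1}$$
In particular,
$$\varphi\big(V_{\le\alpha}(g)\big)\subseteq V_{\le j\alpha}(g).\tag{2}$$

**Lemma 3.3.** *If $g\in G$ and $\|g-I\|\le1/(2d)$, then $\log g\in\mathfrak g$. Consequently, for every $g\in G$ there is an $X\in\mathfrak g$ with*
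$$\|g-I-X\|\le2d\,\|g-I\|^2.$$

*Proof.* Let $X=\log g$, so $\|X\|\le\frac\pi2\|g-I\|\le\pi/(4d)$. For $j\le2d$, the sum of angles in (1) lies in $[-\pi/2,\pi/2]$. It follows that $X$ multiplies $\tilde\varphi(u_1,\dots,u_j)$ by $i(\theta_1+\dots+\theta_j)$. Therefore $\varphi(e^{tX}y)=e^{tX}\varphi(y)$ for all real $t$ and all covariants of degree at most $2d$.

Similarly, the multilinear form of a homogeneous invariant $f$ of degree at most $d$ vanishes on eigenvectors unless their angles sum to zero. So $f(e^{tX}y)=f(y)$.

Thus $Xz$ is orthogonal to the gradients of all these invariants at $z$. By the Jacobian test, $Xz=Yz$ for some $Y\in\mathfrak g$. For each covariant $\varphi$ of degree at most $2d$, with derivative $\varphi'$, we get
$$X\varphi(z)=\varphi'(z)Xz=\varphi'(z)Yz=Y\varphi(z).$$
Lemma 3.2 now gives $X=Y$.

For the second claim, if $\|g-I\|\le1/(2d)$ then $\|g-I-X\|\le\|X\|^2/2\le2\|g-I\|^2$. Otherwise take $X=0$. ∎

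### 3.3 A Euclidean Metric on the Group

The operator norm is hard to access with low-degree polynomials, so we replace it by a quadratic form. A *weight matrix* is a positive semidefinite matrix $W$ of trace one that commutes with $G$. Put
$$\langle M,M'\rangle_W=\operatorname{tr}(WMM'^T),\qquad |g|=\|g-I\|_W.$$
This form is unchanged by left multiplication by $G$ and by right multiplication by any orthogonal matrix. We have
$$\|M\|_W\le\|M\|,\qquad |gh|\le|g|+|h|,\qquad |g|^2=2-2\operatorname{tr}(Wg).$$
We say that $W$ has *distortion* $L$ if $\|g-I\|\le L|g|$ for all $g\in G$.

It suffices to check this far from the identity:
$$\text{if } |g|\ge s \text{ whenever } \|g-I\|\ge\sqrt2,\text{ then } W \text{ has distortion }\pi/s.\tag{3}$$
To see this, let $\theta>0$ be the largest eigenvalue angle of $g\ne I$, and let $t=\lfloor\pi/\theta\rfloor$. Then $t\theta\in[\pi/2,\pi]$, so $s\le|g^t|\le t|g|$. Hence $\|g-I\|\le\theta\le\pi/t\le\pi|g|/s$.

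**Lemma 3.4.** *There are irreducible subspaces $V_1,\dots,V_b$, not necessarily distinct, with $1\le b\le2H$ and the following property. If $P_i$ projects onto $V_i$ and $m_i=\dim V_i$, then*
$$W=\frac1b\sum_{i=1}^b\frac{P_i}{m_i}$$
*has distortion $L_0=4\pi(2H+1)\sqrt{2H}$.*

*Proof.* Let $b^*=\lfloor2H\rfloor+1$ and $r=1/(4b^*)$. We choose unit vectors greedily. Given $v_1,\dots,v_j$, put
$$G_j(s)=\{g\in G:\|gv_i-v_i\|\le s\text{ for all }i\le j\}.$$
If some $h\in G_j(r)$ has $\|h-I\|>1$, choose a unit vector $v_{j+1}$ in an irreducible subspace $V_{j+1}$ with $\|hv_{j+1}-v_{j+1}\|>1$. Otherwise stop.

For $s\le1/2$, the sets $G_{j+1}(s)$ and $hG_{j+1}(s)$ are disjoint subsets of $G_j(s+r)$. So $G_{j+1}(s)$ has at most half the measure of $G_j(s+r)$. If the process ran for $b^*$ steps, then $G_{b^*}(1/4)$ would have measure at most $2^{-b^*}<4^{-H}$, contradicting Definition 2.1. It therefore stops after $b\le2H$ steps. Also $b\ge1$, since $G$ is nontrivial.

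Suppose $\|g-I\|>1$. No conjugate of $g$ lies in $G_b(r)$, so $\sum_i\|(g-I)hv_i\|^2>r^2$ for every $h\in G$. By Schur's lemma, $\int hv_iv_i^Th^Tdh=P_i/m_i$. Averaging over $h$ gives $b|g|^2\ge r^2$, and (3) finishes the proof. ∎

## 4 Algorithm

### 4.1 Algorithm Overview

The algorithm has two phases. The first finds a matrix of covariants $\Theta$ whose value at $x$ is nearly an orthogonal matrix $U$, together with an estimate of $U^Tx$. Since $\Theta(gx)\approx gU$, the moments of the signal then give the moments of a random point of $GU$. The second phase finds one point of this coset. Multiplying it by $U^Tx$ gives a point of $Gx$.

Let $\varphi_1,\dots,\varphi_J$ be a basis of the covariants of degree at most $D$, orthonormal for the Frobenius inner product on coefficient tensors. Let $\Gamma(y)$ be the $n\times J$ matrix with columns $\varphi_j(y)$. The entries of $\Gamma(y)^T\Gamma(y)$ and $\Gamma(y)^Ty$ are invariants.

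Let $w$ be the Taylor polynomial of $e^t$ of degree $K$. The remainder bound gives
$$|w(t)e^{-t}-1|\le e^{-k}\quad\text{and}\quad|w'(t)/w(t)-1|\le e^{-k}\qquad\text{for }|t|\le5k.\tag{4}$$
For a linear functional $\ell$ on matrices, define the *reweighted mean*
$$\mathcal M(\ell)=\frac{\int gU\,w(\ell(gU))\,dg}{\int w(\ell(gU))\,dg}.$$
It depends only on the moments of $gU$ of order at most $K+1$.

### 4.2 Formal Algorithm Description

> **Algorithm 1: Orbit Reconstruction**
>
> 1. Estimate the moments of $gx$ of order at most $(K+1)D$, using Lemma 3.1.
> 2. Run Build a Frame to obtain $\Theta$ and $v$.
> 3. From the estimates in Step 1, compute estimates of the moments of $\Theta(gx)$ of order at most $K+1$.
> 4. Run Search the Coset on these moments to obtain $M$. Output $Mv$.

> **Algorithm 2: Build a Frame**
>
> 1. Compute a symmetric estimate $\hat S$ of $\Gamma(x)^T\Gamma(x)$ and an estimate $\hat s$ of $\Gamma(x)^Tx$.
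> 2. Let the columns of $R$ be the top $n$ eigenvectors of $\hat S$, scaled so that $R^T\hat SR=I$.
> 3. Output $\Theta(y)=\Gamma(y)R$ and $v=R^T\hat s$.

> **Algorithm 3: Search the Coset**
>
> *Input:* the moments of $gU$ of order at most $K+1$, each to within $\eta$.
>
> 1. Compute a weight matrix $W$ of distortion $L=4\pi L_0$, and the matrix
> $$A=\frac{\int g\,w(k\operatorname{tr}Wg)\,dg}{\int w(k\operatorname{tr}Wg)\,dg}.$$
> 2. Draw $\lceil e^{2k}\rceil$ standard Gaussian matrices $\Xi$. For each one, estimate $\mathcal M(\ell_\Xi)$, where $\ell_\Xi(Z)=\sqrt k\operatorname{tr}(W^{1/2}Z\,\Xi^T)$. Let $M$ be the estimate of largest $W$-norm.
> 3. Repeat $\lceil\log_2(1/\eta)\rceil$ times: replace $M$ by the estimate of
> $$T(M)=A^{-1}\mathcal M\big(k\langle\,\cdot\,,M\rangle_W\big).$$
> 4. Output $M$.

### 4.3 Analysis of Algorithm 1

There is one lemma for each phase. Only the first uses the smoothing.

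**Lemma 4.1.** *With probability at least $0.98$ over the smoothing, $\|x\|\le2$ and the $n$th singular value of $\Gamma(x)$ is at least $1/\kappa$.*

**Lemma 4.2.** *There is a moderate $\kappa$ such that the following holds for every orthogonal $U$ and every $\eta\le1/\kappa$. Algorithm 3 takes $\kappa\log(1/\eta)$ operations, and with probability at least $0.97$ its output is within $\kappa\eta$ of $GU$ in operator norm.*

*Proof of Theorem 2.4.* Assume the conclusion of Lemma 4.1. Suppose the moments in Step 1 have error at most $\eta$, where $\eta\le1/\kappa$ for a sufficiently large moderate $\kappa$.

The errors in $\hat S$ and $\hat s$ are at most $\kappa\eta$. By Weyl's inequality, the $n$th eigenvalue of $\hat S$ is at least $1/\kappa$, so $\|R\|\le\kappa$. Hence $\|\Theta(x)^T\Theta(x)-I\|\le\kappa\eta$. The orthogonal polar factor $U$ of $\Theta(x)$ therefore satisfies
$$\|\Theta(x)-U\|\le\kappa\eta,\qquad\|v-U^Tx\|\le\kappa\eta.$$

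The map $\Theta$ has moderate coefficients, and $\Theta(gx)=g\Theta(x)$. So Step 3 computes the moments of $gU$ to within $\kappa\eta$. By Lemma 4.2, $\|M-hU\|\le\kappa\eta$ for some $h\in G$. It follows that $\|Mv-hx\|\le\kappa\eta$.

Take $\eta=\varepsilon/\kappa$ and apply Lemma 3.1. The failure probabilities sum to at most $0.07$. ∎

## 5 Analysis of Build a Frame

We now prove Lemma 4.1. In this section, $W$ is the weight matrix of Lemma 3.4.

### 5.1 One Signal Has a Well-Separated Orbit

**Lemma 5.1.** *There is a unit vector $x_0$ such that $|g|^3\le192d^2\|gx_0-x_0\|$ for all $g\in G$.*

*Proof.* By Lemma 3.2, for each $i$ we can choose $m_i$ homogeneous covariants with values in $V_i$, of degree at most $2d$, that are linearly independent at $z$. Their determinant $\Delta_i$ is a nonzero homogeneous polynomial of degree at most $2dm_i$. Put
$$m=\prod_im_i,\qquad\Delta=\prod_i\Delta_i^{m/m_i}.$$
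Then $\Delta$ is homogeneous of degree $a\le2dbm$. Let $x_0$ maximize $|\Delta|$ on the unit sphere, and rescale $\Delta$ so that $|\Delta(x_0)|=1$.

Fix $g\ne I$ and $\alpha\in(0,\pi]$, and write $\rho=\|gx_0-x_0\|$. Let $x'$ be the orthogonal projection of $x_0$ onto $V_{\le\alpha}(g)$. On the orthogonal complement, all singular values of $g-I$ are at least $2\alpha/\pi$. Therefore
$$t:=\|x_0-x'\|\le\frac{\pi\rho}{2\alpha}.$$

Let $c_i$ count the eigenvalues of $g|_{V_i}$ with $|\theta|>2d\alpha$. By (2), the matrix defining $\Delta_i$ has corank at least $c_i$ at $x'$. So $\Delta_i$ vanishes there to order at least $c_i$, and $\Delta$ vanishes to order at least $c=m\sum_ic_i/m_i$. Expanding around $x'$ and using Fact A.1,
$$1=|\Delta(x_0)|\le\sum_{j\ge c}\binom aj t^j\le e^{-c}(1+et)^a.$$
Thus $c\le eat$, which gives $\frac1b\sum_ic_i/m_i\le9d\rho/\alpha$.

Now $|g|^2$ is the average over $i$ of the mean of $|e^{i\theta}-1|^2$ over the eigenvalues of $g|_{V_i}$. Hence
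$$|g|^2\le(2d\alpha)^2+36d\rho/\alpha.$$
Taking $\alpha=|g|/(4d)$ proves the lemma. ∎

### 5.2 Most Singular Values Are Large

Define the matrix polynomial
$$\Phi(y)=\frac{\int g\,\big(\frac{1+\langle y,gx_0\rangle}2\big)^k\,dg}{\int\big(\frac{1+\langle x_0,gx_0\rangle}2\big)^k\,dg}.$$
It has degree at most $k$ and satisfies $\Phi(hy)=h\Phi(y)$ for $h\in G$. Each matrix $\Phi(y)$ preserves every $V_i$.

At $y=x_0$ the weight is $(1-F/4)^k$, where $F(g)=\|gx_0-x_0\|^2$. Lemmas 2.6, 3.4 and 5.1 give
$$\|\Phi(x_0)-I\|\le L_0\,\mathbb E|g|\le L_0(192d^2)^{1/3}\zeta^{1/6}\le\frac12.\tag{5}$$
Lemma 2.6 also bounds the denominator from below, so $\|\Phi(y)\|\le\kappa$ for $\|y\|\le2$.

**Lemma 5.2.** *Let $\lambda=1/(32L_0^2)$. There is a $\tau>0$, with $1/\tau$ moderate, such that the following holds with probability at least $0.98$. We have $\|x\|\le2$, and for each $i$, at most $\lambda m_i$ singular values of $\Phi(x)|_{V_i}$ are less than $\tau$.*

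*Proof.* The polynomial $q_i(y)=\det(\Phi(y)|_{V_i})$ has degree at most $km_i$. By (5), $|q_i(x_0)|\ge2^{-m_i}$. Apply Lemma A.2 with $\beta=1/(200b)$. With probability at least $0.99$, for all $i$,
$$|q_i(x)|^{1/m_i}\ge\tau_0:=\frac12\left(\frac{\beta^2\delta}{32n}\right)^k.$$
When $\|x\|\le2$, all singular values are at most some moderate $\kappa\ge1$. If more than $\lambda m_i$ of them were below $\tau\le1$, we would have $|q_i(x)|^{1/m_i}<\tau^\lambda\kappa$. So we can take $\tau=(\tau_0/\kappa)^{1/\lambda}$. ∎

### 5.3 Finishing the Proof of Lemma 4.1

Fix an $x$ satisfying Lemma 5.2. Let $\Pi_i$ project onto the span of the left singular vectors of $\Phi(x)|_{V_i}$ with singular value at least $\tau$. There is a matrix $R_i$ with $\|R_i\|\le1/\tau$ and $\Phi(x)R_i=\Pi_i$. Consider
$$f(y)=\frac1b\sum_{i=1}^b\frac{\|\Phi(y)R_i-\Pi_i\|_F^2}{m_i}.$$
This polynomial has degree at most $2k$ and is at most $\kappa$ on the ball of radius two.

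We have $\Phi(gx)R_i=g\Pi_i$, and $P_i-\Pi_i$ is a projection of rank at most $\lambda m_i$. Therefore
$$|g|^2-4\lambda\le f(gx)\le|g|^2.\tag{6}$$
So $f$ locates $x$ within its orbit, and we can use it to build a second bump function:
$$\Psi(y)=\frac{\int g\,\big(1-f(g^{-1}y)/4\big)^k\,dg}{\int\big(1-f(g^{-1}x)/4\big)^k\,dg}.$$
Again $\Psi(hy)=h\Psi(y)$, so the columns of $\Psi$ are covariants of degree at most $2k^2=D$.

Apply Lemma 2.6 to $F(g)=f(g^{-1}x)$. By (6) and $|g^{-1}|=|g|$,
$$\|\Psi(x)-I\|^2\le L_0^2\,\mathbb E|g|^2\le L_0^2(4\lambda+\zeta)\le\frac14.$$
The same lemma shows that $\|\Psi(y)\|\le\kappa$ on the unit ball. By Fact A.1, the coefficients of $\Psi$ are moderate. Thus $\Psi=\Gamma C$ for a constant matrix $C$ with $\|C\|\le\kappa$. For every unit vector $u$,
$$\tfrac12\le\|\Psi(x)^Tu\|\le\|C\|\,\|\Gamma(x)^Tu\|.$$
This proves Lemma 4.1. ∎

## 6 Analysis of Search the Coset

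Distances to $GU$ in this section are in operator norm.

### 6.1 Computing a Weight Matrix

By Definition 2.1, a set of $L_0^{O(H)}$ Haar samples is a $1/(4L_0)$-net of $G$ with probability $0.99$. Over all weight matrices $W$, maximize the minimum of $|g|^2=2-2\operatorname{tr}(Wg)$ among the net points with $\|g-I\|\ge1$. This is a semidefinite program, and its value is at least $L_0^{-2}$ by Lemma 3.4.

Take any solution of value at least $(2L_0)^{-2}$. By the net property, $|g|\ge1/(4L_0)$ whenever $\|g-I\|\ge\sqrt2$. By (3), this $W$ has distortion $L=4\pi L_0$. We use it for the rest of the section.

### 6.2 Finding a Nearby Point

Let $\mathcal M^*(\Xi)$ be defined like $\mathcal M(\ell_\Xi)$, with the exponential function in place of $w$.

**Lemma 6.1.** *For a standard Gaussian matrix $\Xi$, we have $\|\mathcal M^*(\Xi)\|_W^2\ge1-2\zeta$ with probability at least $e^{-k}/4$. Any $\Xi$ with $\|\mathcal M^*(\Xi)\|_W^2\ge1-3\zeta$ satisfies $\operatorname{dist}(\mathcal M^*(\Xi),GU)\le L\sqrt{6\zeta}$.*

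*Proof.* Let $Z=gU$ with $g$ Haar distributed. First consider the planted law
$$\Xi=\sqrt k\,W^{1/2}Z+\Xi_0,$$
where $\Xi_0$ is standard Gaussian. Since $\|W^{1/2}Z\|_F=1$, the posterior mean of $Z$ is $\mathcal M^*(\Xi)$. The minimum mean squared error for $W^{1/2}Z$ is $\mathbb E[1-\|\mathcal M^*(\Xi)\|_W^2]$.

In a Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half of this error [GSV05]. The error is nonincreasing in that ratio, so it is at most $2\mathcal I/k$, where $\mathcal I$ is the mutual information between $Z$ and $\Xi$. Conditioning on the nearest point to $g$ in a $k^{-1/2}$-net gives $\mathcal I\le H\log(2\sqrt k)+1/2$. The error is therefore at most $\zeta$.

By Markov's inequality, the desired event has planted probability at least $1/2$. The likelihood ratio of the planted law to the standard Gaussian has second moment at most $e^k$. The first claim follows by Cauchy–Schwarz.

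For the second claim, draw $g$ and $h$ independently from the exponentially reweighted measure. Then
$$\mathbb E|h^{-1}g|^2=2\big(1-\|\mathcal M^*(\Xi)\|_W^2\big)\le6\zeta.$$
So for some fixed $h$, we have $\|\mathcal M^*(\Xi)-hU\|\le L\,\mathbb E|h^{-1}g|\le L\sqrt{6\zeta}$. ∎

### 6.3 The Iteration Contracts

**Lemma 6.2.** *If $\rho=\operatorname{dist}(M,GU)\le\rho_0:=1/(24dL^3)$, then $\operatorname{dist}(T(M),GU)\le\rho/2$.*

*Proof.* Choose $h\in G$ minimizing $\|M-hU\|_W$, and $h_1\in G$ minimizing $\|M-h_1U\|$. Then $|h_1^{-1}h|\le2\rho$, so $\|h-h_1\|\le2L\rho$. We can therefore write $M=h(I+Y)U$ with $\|Y\|\le3L\rho$.

The optimality of $h$ gives $\langle X,I+Y\rangle_W=0$ for all $X\in\mathfrak g$. Also $\langle X,I\rangle_W=0$, because $X$ is skew. So $\langle X,Y\rangle_W=0$, and Lemma 3.3 gives, for every $g\in G$,
$$|\langle g-I,Y\rangle_W|\le2d\|g-I\|^2\|Y\|\le6dL^3\rho\,|g|^2\le|g|^2/4.\tag{7}$$

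For $s\in[0,1]$, let $\mathbb E_s$ denote expectation under the density on $G$ proportional to $w(t_s(g))$, where
$$t_s(g)=k\langle g,I+sY\rangle_W=k\big(1+s\langle I,Y\rangle_W\big)-\tfrac k2|g|^2+ks\langle g-I,Y\rangle_W.$$
We have $|t_s|\le2k$. By (4) and (7), a constant multiple of this density lies between $\frac12e^{-3k|g|^2/4}$ and $2e^{-k|g|^2/4}$. Lemma 2.6 then gives $\mathbb E_s|g|^4\le\zeta^2$.

In particular, $A=\mathbb E_0g$ satisfies $\|A-I\|\le L\sqrt\zeta\le1/2$. It commutes with $G$, because $\operatorname{tr}(Wg)$ is invariant under conjugation. Substituting $hg$ for $g$ in the definition of $T$ gives
$$T(M)=hA^{-1}(\mathbb E_1g)\,U,\qquad\text{so}\qquad\|T(M)-hU\|\le2\|\mathbb E_1g-\mathbb E_0g\|.$$

It remains to bound the derivative in $s$. We have $\frac d{ds}\mathbb E_sg=\operatorname{Cov}_s(g-I,r_s)$, where
$$r_s(g)=k\langle g,Y\rangle_W\frac{w'(t_s(g))}{w(t_s(g))}-k\langle I,Y\rangle_W.$$
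By (4) and (7), $|r_s(g)|\le6dL^3\rho k|g|^2+3L\rho ke^{-k}$. By Cauchy–Schwarz and the choice of $k$,
$$\Big\|\frac d{ds}\mathbb E_sg\Big\|\le L\sqrt\zeta\,\big(6dL^3k\zeta+3Lke^{-k}\big)\rho\le\rho/4.$$
Integrating over $s$ proves the lemma. ∎

### 6.4 Completing the Analysis

*Proof of Lemma 4.2.* The Gaussian process $\ell_\Xi(gU)/\sqrt k$ has unit variance. Its canonical metric has covering numbers at most $(2/r)^H$ for $r\le1$. By Dudley's entropy bound, the expected supremum of its absolute value is $O(\sqrt H)$ [Ver18]. Gaussian concentration and a union bound show that, with probability $0.99$, every trial satisfies
$$\sup_g|\ell_\Xi(gU)|\le5k,\qquad\|\Xi\|_F\le n+4\sqrt k.$$
The functionals in Step 3 are also bounded by $5k$ on $GU$, as long as $M$ is within $\rho_0$ of $GU$.

For all these functionals, the denominator of $\mathcal M$ is at least $e^{-5k}/2$. The numerator and denominator are linear combinations of the input moments with moderate coefficients. So each evaluation of $\mathcal M$ or $T$ has error at most $\eta'=\kappa\eta$, and we may assume $\eta'\le e^{-k}$.

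By (4), every estimate in Step 2 is within $O(e^{-k})$ of $\mathcal M^*(\Xi)$. By Lemma 6.1, with probability $0.99$ some trial has $\|\mathcal M^*(\Xi)\|_W^2\ge1-2\zeta$. The selected trial then has $\|\mathcal M^*(\Xi)\|_W^2\ge1-3\zeta$. So Step 3 starts within $3L\sqrt\zeta\le\rho_0$ of $GU$.

By Lemma 6.2, each iteration changes the distance from $\rho$ to at most $\rho/2+\eta'$. The distance stays below $\rho_0$ and ends below $\eta+2\eta'$. ∎

## 7 Generic Identifiability Does Not Give Polynomial Bounds

In this section we prove Theorem 2.5.

### 7.1 The Frequencies

Begin with the *base frequencies* $1,2,4,\dots,2^B$. Let $m=\lfloor(n-B-1)/3\rfloor$, choose bits $c_1,\dots,c_m$, and put $p_0=1$. For $j=1,\dots,m$, add three frequencies at *level* $j$:
$$a_j=2p_{j-1},\qquad a_j'=a_j+c_j,\qquad p_j=a_j'\bmod2^B.$$
Give any remaining coordinates frequency zero. Frequencies may repeat. All are less than $2^{B+1}$, which gives the entropy bound.

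After the first, each frequency is zero, equals an earlier one, or is the sum or difference of two earlier ones. So each later coordinate $z_j$ appears in an invariant monomial of degree at most three, such as $z_j\bar z_p\bar z_q$, whose other factors are earlier coordinates or their conjugates.

Suppose $x$ has no zero coordinate and $y$ has the same invariants of degree at most three. Rotate $y$ so that its first coordinate agrees with that of $x$. The monomials above then force agreement in each later coordinate in turn. This proves part 1.

Define $\theta\in[0,1]^n$ to be $2^{j-m}$ on the coordinates at level $j$, and zero elsewhere. A *relation* is a vector $v\in\mathbb Z^n$ with $\langle v,\nu\rangle=0$. Let $h=\lfloor cB/\log(n/B)\rfloor$ for a small absolute constant $c$.

**Lemma 7.1.** *The bits can be chosen so that every relation with $\|v\|_1\le h$ satisfies $|\langle v,\theta\rangle|\le4\cdot2^{-n/6}$.*

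*Proof.* We may assume $1\le h\le B$. Choose the bits uniformly at random, and fix any $v\in\mathbb Z^n$ with $\|v\|_1\le h$. Let $s_j$ be the sum of its entries at level $j$, and let $r_j$ be its entry at the coordinate of $a_j$. Put
$$u_t=\sum_{j\ge t}2^{j-t}s_j.$$
Then $\langle v,\theta\rangle=2^{1-m}u_1$. Since $m-B-1\ge n/6-2$, the desired bound holds when $|u_1|<2^B$. So suppose $|u_1|\ge2^B$. We show that $v$ is unlikely to be a relation.

Modulo $2^B$, we have $p_j\equiv a_j'\equiv2^j+\sum_{t\le j}2^{j-t}c_t$ and $a_j\equiv p_j-c_j$. Hence
$$\langle v,\nu\rangle\equiv\text{const}+\sum_t(u_t-r_t)c_t\pmod{2^B},$$
where the constant does not depend on the bits.

Let $t_0$ be the largest index with $|u_{t_0}|\ge8h$. The recursion $u_t=2u_{t+1}+s_t$ gives $|u_{t_0}|\le17h$ and $|u_{t_0-i}-2^iu_{t_0}|\le h2^i$. Thus
$$6h2^i\le|u_{t_0-i}-r_{t_0-i}|\le19h2^i\qquad(0\le i<t_0).$$

Keep the indices $i=0,3,6,\dots$ with $19h2^i\le2^{B-1}$. They are all less than $t_0$, because $|u_1|\ge2^B$. There are at least $(B-\log_2(38h))/3\ge B/4$ of them. In absolute value, each corresponding coefficient exceeds the sum of the smaller ones, and their total is less than $2^B$. Their subset sums are therefore distinct modulo $2^B$.

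Conditioning on the other bits, $v$ is a relation with probability at most $2^{-B/4}$. There are at most $(4en/h)^h$ choices of $v$, which is less than $2^{B/4}$ when $c$ is small. A union bound finishes the proof. ∎

### 7.2 Proof of the Sample Lower Bound

Fix bits as in Lemma 7.1. Let $t=\delta/10$ and $\Lambda=\operatorname{diag}(e^{it\theta_j})$. We compare the smoothed signal $x$ with $x'=\Lambda x$.

**The two signals have almost the same law.** Both are Gaussian with covariance $\delta^2I$, and their means differ by at most $t$. So their laws are within $0.04$ in total variation.

**Their orbits are separated.** The binary expansion of $p_m$ gives a relation $v^*$ with $\|v^*\|_1\le B+1$ and $\langle v^*,\theta\rangle=1$. For every angle $\phi$,
$$\sum_jv_j^*(t\theta_j-\phi\nu_j)=t.$$
So for some $j$ in the support of $v^*$, the number $t\theta_j-\phi\nu_j$ is at distance at least $t/(B+1)$ from $2\pi\mathbb Z$.

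With probability at least $0.98$, we have $\|x\|\le2$, and $|x_j|\ge\delta/(10\sqrt{B+1})$ throughout this support. On that event,
$$\operatorname{dist}(x',Gx)\ge\frac{2t}{\pi(B+1)}\cdot\frac{\delta}{10\sqrt{B+1}}>\frac{2\delta^2}{400n^2}.$$

**Their samples are hard to distinguish.** Let $T_j(x)=\int(gx)^{\otimes j}dg$. Then $T_j(x')=\Lambda^{\otimes j}T_j(x)$. On invariant tensors, the eigenvalues of $\Lambda^{\otimes j}$ have the form $e^{it\langle v,\theta\rangle}$, where $v$ is a relation with $\|v\|_1\le j$. For $\|x\|\le2$, it follows that
$$\|T_j(x)-T_j(x')\|_F\le\begin{cases}4\cdot2^{-n/6}\cdot2^j&\text{if }j\le h,\\ 2\cdot2^j&\text{if }j>h.\end{cases}$$

Let $p_x$ be the density of one sample, and let $\gamma$ be the density of the noise. Expanding the identity $\int\gamma(y-a)\gamma(y-a')/\gamma(y)\,dy=e^{\langle a,a'\rangle/\sigma^2}$ and applying Cauchy–Schwarz gives
$$\|p_x-p_{x'}\|_1^2\le\int\frac{(p_x-p_{x'})^2}{\gamma}=\sum_j\frac{\|T_j(x)-T_j(x')\|_F^2}{\sigma^{2j}j!}.$$
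So the total variation distance for one sample is at most
$$\Delta=O\big(2^{-n/6}+(2\sigma)^{-(h+1)}\big).$$

Now consider an estimator that uses $Q$ samples, and let $s(x)$ be its success probability on the signal $x$. If $\mathbb Es(x)\ge0.9$, then $\mathbb Es(x')\ge0.86$. On the event of probability $0.98$ above, no output succeeds for both signals, so $s(x)+s(x')\le1+Q\Delta$. Taking expectations gives $1.76\le1.02+Q\Delta$. This proves part 2 of Theorem 2.5. ∎

## 8 Further Discussion

### 8.1 Permutation Groups

*Proof of Corollary 1.2.* Choose coordinates $i_1,\dots,i_b$ whose pointwise stabilizer is trivial. A greedy choice at least halves the stabilizer at each step, so $b\le\log_2|G|$. Put $z=\sum_{j=1}^bj\,e_{i_j}$ and
$$p(y)=\prod_{j=1}^b\ \prod_{a\in\{0,\dots,b\}\setminus\{j\}}(y_{i_j}-a)^2.$$
Then $p(z)\ne0$, while $p$ and its gradient vanish at $gz$ for every $g\ne I$.

For any vector $v$, the invariant $\sum_{g\in G}\langle v,gy-z\rangle\,p(gy)$ has gradient $p(z)v$ at $z$. So $G$ passes the Jacobian test in degree $2b^2+1$. Apply Theorem 2.4. ∎

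### 8.2 What Remains Open?

For constant $d$, the best general exponent lies between $\Omega(H/\log H)$ and $H^{O(1)}$. We have not optimized the upper bound.

The assumption that $G$ is spread is used only in Lemma 3.2. Theorem 2.4 therefore holds for any compact group that passes the Jacobian test and satisfies the conclusion of that lemma, which is a second rank condition. It does not cover actions with a nontrivial generic stabilizer, such as $O(m)$ acting on symmetric matrices.

Finally, our proof evaluates covariants on the whole signal, so it does not apply when only a projection of $gx$ is observed. We do not know whether the Jacobian test implies a smoothed guarantee in that generality.

## Appendix A: Bounds on Polynomials

**Fact A.1** (Banach [Ban38]). *If a real homogeneous polynomial of degree $a$ is bounded by one on the Euclidean unit sphere, then its symmetric multilinear form $\tilde q$ satisfies $|\tilde q(u_1,\dots,u_a)|\le\prod_i\|u_i\|$.*

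It follows that a polynomial of degree at most $a$ that is bounded by one on the unit ball has coefficient tensors of Frobenius norm $n^{O(a)}$. Indeed, restricting to lines through the origin bounds each homogeneous part by $2^{O(a)}$, and Fact A.1 then bounds each tensor entry.

**Lemma A.2.** *Let $q$ be a real polynomial of degree at most $a\ge1$. Let $\|x_0\|\le1$, let $x$ be $\delta$-smoothed, and let $0<\beta<1$. With probability at least $1-2\beta$,*
$$|q(x)|\ge\left(\frac{\beta^2\delta}{32n}\right)^a|q(x_0)|.$$

*Proof.* We use the inequality of Brudnyi and Ganzburg [BG73]: if $S$ is a subset of relative volume at least $\beta$ in a convex body $\mathcal B\subset\mathbb R^n$, then
$$\sup_{\mathcal B}|q|\le(4n/\beta)^a\sup_S|q|.$$

We can sample $x$ by drawing $r$ from the chi distribution with $n+2$ degrees of freedom, and then drawing a uniform point of the ball $\mathcal B$ with center $\bar x$ and radius $\delta r$. We have $r\ge\beta$ with probability at least $1-\beta$.

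On that event, Chebyshev's bound on the growth of a polynomial outside an interval, applied along the line through $\bar x$ and $x_0$, gives
$$|q(x_0)|\le\left(\frac4{\beta\delta}\right)^a\sup_{\mathcal B}|q|.$$
Conditioned on $r$, the Brudnyi–Ganzburg inequality shows that $|q(x)|\ge(\beta/(8n))^a\sup_{\mathcal B}|q|$ with probability at least $1-\beta$. Combining the two bounds proves the lemma. ∎
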